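# Sharp Sensitivity Analysis for Many Weak Confounders via Gaussian Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analyses are often calibrated by dropping covariates one at a time and recording how far the odds of treatment move. The marginal sensitivity model, however, restricts all unmeasured confounders jointly. This paper determines what follows from restrictions of the drop-one kind. We allow any number of confounders, with arbitrary interactions and limited dependence. We assume that each subject's drop-one log odds ratios are at most $\varepsilon$ in size and have a bounded sum of squares. Up to an error of order $\sqrt{\varepsilon\log(1/\varepsilon)}$, the sharp bounds on average treatment effects are then those generated by one Gaussian confounder in a logistic regression. The error does not depend on the number of confounders. Strong confounders obeying the marginal sensitivity model add one binary variable to the worst case, which extends the bounds of Dorn and Guo (2023). The analysis rests on a new coupling theorem for functions of many weak inputs.

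*Keywords:* unobserved confounding, partial identification, benchmarking, isoperimetry

## 1 Introduction

An observational study rarely omits just one variable. Whether a worker joins a union may depend on skill, but also on health, family history, commuting distance and many other things. Each may matter little while their combined effect is large.

The marginal sensitivity model (Tan, 2006; Zhao, Small and Bhattacharya, 2019) assumes that all omitted variables together change the odds of treatment by at most a factor $\Lambda$. Dorn and Guo (2023, hereafter DG) found the sharp bounds in this model and showed that a single binary confounder attains them. To interpret $\Lambda$, they follow Kallus and Zhou (2021) and compute how much each respondent's odds change when one measured covariate is dropped. The assumption concerns a whole vector, while the benchmark concerns one coordinate. This gap raises two questions:

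1. *Partial identification.* If drop-one odds ratios are all that we can bound, and the number of confounders is unknown, which treatment effects are compatible with the data?
2. *The worst case.* Which mechanism produces the extreme effects? In particular, can interactions among weak confounders increase the bias?

Earlier work leaves these questions open. Cinelli and Hazlett (2020) and McClean, Branson and Kennedy (2024) formalize benchmarking, but treat the unmeasured confounders as one block. Parametric analyses posit a binary or normal confounder (Rosenbaum and Rubin, 1983; Lin, Psaty and Kronmal, 1998). Bach et al. (2026) use a Gaussian confounder to choose the input of a Cauchy–Schwarz bound. In these analyses normality is a modeling choice.

Our first contribution answers both questions when the individual confounders are weak. The answer has four features:

1. The worst case is a logistic model with one Gaussian confounder. Interactions cannot make it worse.
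2. Dependence among the confounders multiplies the Gaussian coefficient by an explicit factor, which cannot be reduced.
3. A block of strong confounders adds DG's binary confounder and nothing else.
4. The bounds for the two counterfactual means are simultaneously achievable, and they can be estimated by quantile regression.

Our second contribution is the probabilistic result behind this answer. A function with small drop-one increments need not be nearly normal. We show that it is always close to a *Lipschitz function* of one normal variable, with the optimal Lipschitz constant. The proof adapts the tensorization argument of Bobkov (1997).

One limitation should be stated now. We determine the identified set up to an error that vanishes with the largest individual effect $\varepsilon$. We do not determine it exactly for fixed $\varepsilon$, and we do not compute the constant in the error bound.

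### 1.1 Setting and background

We observe i.i.d. copies of $(X,Y,Z)\sim P$, with covariates $X$, binary treatment $Z$ and outcome $Y=Y(Z)$. The estimands are
$$\psi_T=\mathbb E[Y(1)],\quad \psi_C=\mathbb E[Y(0)],\quad \psi_{ATE}=\psi_T-\psi_C,\quad \psi_{ATT}=\frac{\mathbb E[Y]-\psi_C}{P(Z=1)}.$$
The nominal propensity score is $e(x)=P(Z=1\mid X=x)$. The conditional distribution and quantile functions of $Y$ are $F(y|x,z)$ and $Q_t(x,z)$. Throughout, we assume that $\eta\le e(X)\le1-\eta$ for some $\eta>0$ and that $\mathbb E[Y^2]<\infty$. The outcome may be discrete.

We write $\sigma(l)=1/(1+\exp(-l))$ and $\operatorname{logit}=\sigma^{-1}$. The letter $G$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$. The Gaussian isoperimetric function is $I=\phi\circ\Phi^{-1}$.

## 2 The drop-one sensitivity model

Let $U=(U_0,U_1,\dots,U_k)$ be the unmeasured confounders. The block $U_0$ holds any strong confounders, and $U_1,\dots,U_k$ are the weak ones. Each may be a vector. With $U_{-j}$ denoting $U$ without $U_j$, put
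$$L=\operatorname{logit}P(Z=1\mid X,U),\qquad L_{-j}=\operatorname{logit}P(Z=1\mid X,U_{-j}),\qquad D_j=L-L_{-j}.$$
Thus $D_j$ is the change in a subject's log odds when confounder $j$ is dropped. Let $\tilde e=P(Z=1\mid X,U_0)$.

**Assumption D (Drop-one sensitivity model).** For some $k$ and $U$, we have $(Y(0),Y(1))\perp Z\mid(X,U)$, and the following hold almost surely.

(a) $|\operatorname{logit}\tilde e-\operatorname{logit}e(X)|\le\log\Lambda$.

(b) $L$ is finite, $\max_{j\ge1}|D_j|\le\varepsilon$, and $\sum_{j\ge1}D_j^2\le M^2$.

(c) Given $(X,U_0)$, the law of $(U_1,\dots,U_k)$ is a mixture $\mathbb E[P_{1,H}\otimes\dots\otimes P_{k,H}]$ over a standard normal vector $H$ of any finite dimension. Each family $h\mapsto P_{j,h}$ is differentiable in quadratic mean, and the Fisher information matrices satisfy $\sum_j\mathcal J_j(h)\preceq\kappa\,\mathrm{Id}$ for all $h$.

Without weak confounders, this is the marginal sensitivity model. With $\Lambda=1$, only weak confounders matter. Part (b) is imposed subject by subject, so different confounders may matter for different people. It places no additivity or monotonicity restriction on $L$.

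Part (c) limits dependence. The value $\kappa=0$ means that the weak confounders are independent given $(X,U_0)$, with arbitrary marginal laws. They may still be dependent within treatment arms. Positive $\kappa$ allows factor and item response models.

It also allows any Gaussian copula whose correlation matrix $\Sigma$ has condition number at most $1+\kappa$. To see this, write the Gaussian vector as $(\Sigma-\lambda_{\min}\mathrm{Id})^{1/2}H$ plus independent noise of variance $\lambda_{\min}$. Some limit on dependence is needed, because listing every confounder twice makes every $D_j$ zero.

We fix $\Lambda\ge1$, $M>0$ and $\kappa\ge0$. The last two will enter only through
$$s=M\sqrt{1+\kappa}.$$

### 2.1 Why existing bounds are not sharp

The following example has $\Lambda=1$ and $\kappa=0$. There are $m$ routes into treatment, and each depends on its own group of $\ell$ independent random signs:
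$$\exp(L)=\sum_{r=1}^m\exp\Big(a+\frac{M}{\sqrt\ell}\sum_{j\in\text{group }r}U_j\Big).\tag{1}$$
Let $p_r$ be route $r$'s share of the sum. As $\ell\to\infty$, a confounder in group $r$ has $|D_j|=(1+o(1))Mp_r/\sqrt\ell$. Hence $\sum_jD_j^2\le(1+o(1))M^2$ for every $m$. For $m\ge2$ the limit law of $L$ is not normal, so a central limit theorem cannot settle our questions.

Three existing tools apply to (1), and each loses something.

*The marginal sensitivity model.* The log odds range over an interval of length $2M\sqrt\ell$. No single odds ratio bound covers all $\ell$.

*Composition.* By Bayes' rule, a bound on the change in odds from adding one more confounder is a differential privacy constraint. Fixed bounds of this kind combine through their root sum of squares (Kairouz, Oh and Viswanath, 2015; Dong, Roth and Su, 2022). Charging each confounder its largest effect over all subjects gives about $M\sqrt m$ in (1), although no subject's total exceeds about $M$.

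*Moment bounds.* The Efron–Stein inequality gives $\operatorname{Var}(L\mid X)\le M^2$, and related inequalities control higher moments (Boucheron, Lugosi and Massart, 2013). These could be used in an average-case analysis (Zhang and Zhao, 2022; Huang and Pimentel, 2025). But a variance bound also admits two-point laws for $L$, which weak confounders cannot produce. Section 5 shows that the resulting loss is unbounded for rare outcomes.

## 3 Partial identification results

For each estimand, let $\Psi(\varepsilon)$ be its identified set. This is the set of its values over all full-data laws that have integrable potential outcomes, reproduce $P$ and satisfy Assumption D.

### 3.1 Partial identification via one binary and one Gaussian confounder

The bounds come from a *reference model*. For $p\in(0,1)$, let $a(p)$ solve $\mathbb E[\sigma(a(p)+sG)]=p$. Given $X$, let $B$ take the values $\sigma(\operatorname{logit}e(X)\pm\log\Lambda)$, with probabilities that give it mean $e(X)$. This is DG's worst-case propensity score. With $G$ independent of $(X,B)$, set
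$$L^*=a(B)+sG,\qquad Z\mid X,B,G\sim\text{Bernoulli}(\sigma(L^*)).\tag{2}$$
Let $F_z^*(\cdot|x)$ be the distribution function of $L^*$ given $X=x$ and $Z=z$. Then $R_z=F^*_z(L^*|X)$ is the rank that a subject's log odds would have in arm $z$. Taking expectations under (2), define
$$\begin{aligned}
\psi_T^-&=\mathbb E[Q_{R_1}(X,1)],&\psi_T^+&=\mathbb E[Q_{1-R_1}(X,1)],\\
\psi_C^-&=\mathbb E[Q_{1-R_0}(X,0)],&\psi_C^+&=\mathbb E[Q_{R_0}(X,0)].
\end{aligned}\tag{3}$$
Put $\psi_{ATE}^\pm=\psi_T^\pm-\psi_C^\mp$ and $\psi_{ATT}^\pm=(\mathbb E[Y]-\psi_C^\mp)/P(Z=1)$.

**Theorem 1 (Optimal bounds).** *Let $[\psi^-,\psi^+]$ be the interval just defined for any of the four estimands.*

*(i) For every $\varepsilon>0$, the closure of $\Psi(\varepsilon)$ contains $[\psi^-,\psi^+]$.*

*(ii) There are $C,\varepsilon_0>0$, depending only on $(\eta,\Lambda,s)$, such that for all $\varepsilon\le\varepsilon_0$,*
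$$\Psi(\varepsilon)\subseteq[\psi^--\Delta,\ \psi^++\Delta],\qquad \Delta=C\operatorname{sd}(Y)\sqrt{\varepsilon\log(1/\varepsilon)}.$$

*In particular, the closures of $\Psi(\varepsilon)$ decrease to $[\psi^-,\psi^+]$ as $\varepsilon\downarrow0$.*

The theorem gives the parametric treatment model (2) a nonparametric meaning. Up to $\Delta$, its bounds cover every mechanism in Assumption D, whatever the number, distribution and interactions of the confounders. No narrower closed interval does so.

Weakness is essential. Take $\Lambda=1$, $\kappa=0$, a small $M$, and a Bernoulli$(1/2)$ outcome independent of $(X,Z)$. One confounder with $\varepsilon=M$ can shift the ATE by about $0.5M$, according to DG's bounds. Many weak confounders can shift it by only about $0.4M$, as part (ii) of the next result shows.

**Corollary 1 (Gaussian and binary outcomes).** *Let $\Lambda=1$.*

*(i) If $Y\mid X,Z\sim N(\mu(X,Z),\nu^2(X))$, then*
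$$\psi^\pm_{ATE}=\mathbb E[\mu(X,1)-\mu(X,0)]\pm\mathbb E[\nu(X)\beta_s(e(X))],$$
*where $\beta_s(p)$ is the mean of $\Phi^{-1}(R_0)-\Phi^{-1}(R_1)$ when $e(X)=p$. We have $0\le\beta_s(p)\le s$, and*
$$\beta_s(p)\sim s\quad(s\to0),\qquad \beta_s(p)\sim\sqrt{2s}\;\mathbb E|G+\Phi^{-1}(p)|^{1/2}\quad(s\to\infty).$$

*(ii) If $Y\mid X,Z\sim\mathrm{Bernoulli}(\pi)$ with $0<\pi<1$, then $\psi^\pm_{ATE}\sim\pm sI(\pi)$ as $s\to0$.*

For $k$ independent confounders of equal strength, $s=\varepsilon\sqrt k$. The Gaussian interval in (i) therefore widens like $k^{1/2}$ at first, and only like $k^{1/4}$ once $s$ is large.

### 3.2 Which propensity scores can weak confounders produce?

The main step toward Theorem 1 involves neither treatments nor outcomes.

**Theorem 2 (Gaussian coupling).** *Let $(U_1,\dots,U_k)$ have a law of the form in Assumption D(c). Let $L$ be a real function of these variables, and let $L_{-j}$ be any function of all but $U_j$. Suppose that, almost surely,*
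$$\max_j|L-L_{-j}|\le\varepsilon\le\tfrac14,\qquad\sum_j(L-L_{-j})^2\le M^2.$$
*Then, on an extended probability space, there are a standard normal $G$ and a nondecreasing $s$-Lipschitz function $g$ such that*
$$\mathbb E\exp\big(|L-g(G)|/\delta\big)\le2,\qquad\delta=C_0(1+s)\sqrt{\varepsilon\log(1/\varepsilon)}.$$
*Here $C_0$ is an absolute constant.*

Concentration inequalities say that $L$ has light tails. Theorem 2 adds that its distribution has no appreciable gaps: up to the error term, any two quantiles are at most as far apart as those of $N(0,s^2)$. Weak confounders therefore cannot combine to imitate a binary one.

Extensions of Bobkov's inequality to other product measures were studied by Bobkov and Götze (1999) and Barthe and Maurey (2000). We need a version with asymptotically exact constant for arbitrary marginal laws. It must also allow dependence and use only the realized increments $D_j$.

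The next step finds the worst Lipschitz function $g$. A propensity score is more damaging when it is more dispersed, as measured by the expectations below.

**Proposition 1 (The linear function is worst).** *For $t\in[0,1]$, let $\Gamma_t(p)=\mathbb E(t-\sigma(a(p)+sG))_+$.*

*(i) If $g$ is nondecreasing and $s$-Lipschitz with $\mathbb E\sigma(g(G))=p$, then $\mathbb E(t-\sigma(g(G)))_+\le\Gamma_t(p)$.*

*(ii) The function $\Gamma_t$ is convex.*

Part (i) explains why interactions do not increase the worst-case bias. Part (ii) explains why the strong block should still push $\tilde e$ to its two extreme values.

### 3.3 Data compatibility for the ATE

The reference model does not itself satisfy Assumption D, since $G$ is not weak. It can be approximated by models that do, and the approximations reproduce $P$ exactly.

**Proposition 2 (Simultaneous achievability).** *For every $\varepsilon>0$, the closure of the identified set for the pair $(\psi_T,\psi_C)$ contains $[\psi_T^-,\psi_T^+]\times[\psi_C^-,\psi_C^+]$.*

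This proves Theorem 1(i). As in DG, the construction makes both potential outcomes monotone in one treatment index.

## 4 Sensitivity analysis

### 4.1 Estimation via quantile regression

We describe the estimator of $\psi_T^+$. The other bounds follow by changing the sign of $Y$ or exchanging the arms.

Let $K_p(u)=P(R_1\le u)$ in the reference model with $e(X)=p$. This is a known concave function, computed by one-dimensional integration. For a grid size $N$ and $i=1,\dots,N-1$, set
$$\tau_i=1-\tfrac iN,\qquad\omega_i(p)=N\big\{2K_p(\tfrac iN)-K_p(\tfrac{i-1}N)-K_p(\tfrac{i+1}N)\big\}\ge0.$$
Let $\rho_\tau(v)=v(\tau-1\{v<0\})$ be the check loss, and let $\mathbb E_n$ denote a sample average. The estimator is
$$\hat\psi_{T,N}^+=\mathbb E_n\Big[\frac Z{\hat e(X)}\Big\{Y+\sum_{i=1}^{N-1}\omega_i(\hat e(X))\,\rho_{\tau_i}\big(Y-\hat Q_{\tau_i}(X,1)\big)\Big\}\Big].\tag{4}$$
It adds weighted quantile regression losses to the inverse propensity weighted estimate.

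Each loss has the form that appears in the dual of DG's quantile balancing problem (see also Dorn, Guo and Kallus, 2025). Their model needs only the level $\Lambda/(\Lambda+1)$. Weak confounders spread the weight over all levels, as in Kusuoka's (2001) representation of risk measures.

### 4.2 Theoretical properties

DG showed that poor quantile estimates can only widen their interval asymptotically. The same holds here. Let $\psi^+_{T,N}$ be the population version of (4), with the true $e$ and $Q$.

**Theorem 3 (Sharpness and robustness).** *We have $\psi^+_{T,N}\to\psi_T^+$ as $N\to\infty$. Now fix $N$. Suppose that $\hat e$ is uniformly consistent and that the quantiles are cross-fitted with a fixed number of equal folds.*

*(i) If each $\hat Q_{\tau_i}(\cdot,1)$ is consistent in $L^1(P)$, then $\hat\psi_{T,N}^+\to\psi^+_{T,N}$ in probability.*

*(ii) For arbitrary quantile estimates, $\hat\psi_{T,N}^+\ge\psi^+_{T,N}-o_P(1)$.*

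By a diagonal argument, both conclusions hold with $\psi_T^+$ as the target if $N$ grows slowly enough with $n$.

## 5 Numerical examples

These examples evaluate the limiting formulas with $\Lambda=1$. They omit sampling error and the remainder $\Delta$.

### 5.1 Rare outcomes

In Corollary 1(ii), the sharp half-width is $sI(\pi)$ to first order in $s$. Using only the variance of $L$, through Cauchy–Schwarz, gives $s\sqrt{\pi(1-\pi)}$.

| Outcome rate $\pi$ | Sharp, $I(\pi)$ | Variance only, $\sqrt{\pi(1-\pi)}$ | Ratio |
|---|---|---|---|
| 0.5 | 0.399 | 0.500 | 1.3 |
| 0.1 | 0.175 | 0.300 | 1.7 |
| 0.01 | 0.0267 | 0.0995 | 3.7 |
| 0.001 | 0.00337 | 0.0316 | 9.4 |

The ratio diverges as $\pi\to0$.

### 5.2 Union wages

DG report that the union wage premium in their data remains significant at an odds ratio bound of $1.9$. With Gaussian outcomes, their half-width at that value is $0.506\,\mathbb E[\nu(X)]$. By Corollary 1(i), every $s\le0.5$ gives a narrower interval.

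Consider confounders that each move the odds by at most a factor of $1.05$. Multiplying odds ratios accommodates 13 of them. The condition $s\le0.5$ accommodates 105 independent ones, or 52 when $\kappa=1$. It accommodates more if different confounders matter for different workers.

## 6 Conclusion

Drop-one odds ratios support a sharp sensitivity analysis when they are small and the confounders have limited dependence. They should be combined by a root sum of squares within each subject and inflated by $\sqrt{1+\kappa}$. The result is the coefficient of a single Gaussian confounder.

We do not know the exact identified set for fixed $\varepsilon$, or whether the rate in Theorem 1 is optimal. It would also be useful to have confidence intervals that account for benchmarking $M$ and $\kappa$ on measured covariates.

## Appendix: proofs

We prove Theorem 2, Propositions 1 and 2, Theorem 1, Corollary 1 and Theorem 3, in that order. We use two published results.

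- **Bobkov (1997).** If $H$ is a standard normal vector and $m$ is Lipschitz with values in $[0,1]$, then $I(\mathbb Em(H))\le\mathbb E\sqrt{I(m(H))^2+|\nabla m(H)|^2}$.
- **Caffarelli (2000), in dimension one.** A law with density $\exp(-v)$, where $v''\ge1$, is the law of $T(G)$ for an increasing 1-Lipschitz $T$.

We also use some elementary facts about $I$. It is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $I''=-1/I\le-2$. Hence $I(p)\ge p(1-p)$, and concavity gives $p(1-p)|I'(p)|\le I(p)$. So $\log I(\sigma(l))$ is 1-Lipschitz in $l$, as are $\log\sigma(l)$ and $\log\sigma'(l)$.

Moreover, $I(p)=\mathbb E[G1\{G>\Phi^{-1}(1-p)\}]$. Cauchy–Schwarz gives $I(p)\le\sqrt p$. Jensen's inequality for $\exp(\lambda G)$, conditionally on the tail event, gives $I(p)\le p\sqrt{2\log(1/p)}$. For $p\le1/2$, use the first bound when $p\le\theta^2$ and the second otherwise. By symmetry,
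$$I(p)\le\theta+4\sqrt{\log(1/\theta)}\;p(1-p)\qquad\text{for all }p,\theta\in(0,1).\tag{5}$$

### A.1 Proof of Theorem 2

For a function of independent variables, $\mathbb E_j$ and $\operatorname{Var}_j$ denote the mean and variance over coordinate $j$ alone.

**Lemma 1.** *Let $f\in(0,1)$ be a function of $k$ independent variables. Suppose that resampling any one of them changes $\operatorname{logit}f$ by at most $c\le1$, almost surely. Then*
$$I(\mathbb Ef)\le\mathbb E\sqrt{I(f)^2+\exp(2c)\textstyle\sum_j\operatorname{Var}_jf}.$$

*Proof.* First let $k=1$ and $v=\operatorname{Var}f$. Almost surely, $f$ lies in an interval of length at most $c$ on the logit scale. Let $I_-$ and $I_+$ be the minimum and maximum of $I$ there, so that $I_+\le\exp(c)I_-$. Since $p(1-p)\le I(p)$, the interval has ordinary length at most $cI_+$. Thus $v\le c^2I_+^2/4$, and
$$\Big(I_++\frac v{2I_-}\Big)^2\le I_+^2+v\Big(\exp(c)+\frac{c^2\exp(2c)}{16}\Big)\le I_+^2+\exp(2c)v.$$
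The last step uses $1-\exp(-c)\ge c/2$. The function $y\mapsto\sqrt{y^2+\exp(2c)v}-y$ is nonincreasing, so
$$\sqrt{I(f)^2+\exp(2c)v}\ge I(f)+\frac v{2I_-}.$$
Taylor's theorem and $I''=-1/I$ give $\mathbb EI(f)\ge I(\mathbb Ef)-v/(2I_-)$. This proves the case $k=1$.

For $k>1$, we follow Bobkov's induction. Let $f'$ be $f$ with coordinate $j<k$ resampled. The hypothesis says that $f\le T(f')$ and $f'\le T(f)$, where $T(p)=\sigma(\operatorname{logit}p+c)$ is concave. By Jensen's inequality, $\bar f=\mathbb E_kf$ satisfies the same hypothesis. Apply the induction hypothesis to $\bar f$ and insert the bounds
$$I(\bar f)\le\mathbb E_k\sqrt{I(f)^2+\exp(2c)\operatorname{Var}_kf},\qquad\sqrt{\operatorname{Var}_j\bar f}\le\mathbb E_k\sqrt{\operatorname{Var}_jf}.$$
The Euclidean norm of a mean is at most the mean of the norm, which completes the step. ∎

*Proof of Theorem 2.* Put $b=\sqrt\varepsilon$ and $c=2b\le1$. For $t\in\mathbb R$, define
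$$f=\sigma\Big(\frac{t-L}b\Big),\quad f_j=\sigma\Big(\frac{t-L_{-j}}b\Big),\quad w=f(1-f),\quad w_j=f_j(1-f_j).$$
Let $\xi$ be an independent standard logistic variable. Then $F_b(t)=\mathbb Ef$ is the distribution function of $L+b\xi$, and $F_b'(t)=\mathbb E[w]/b>0$. Also, $|\operatorname{logit}f-\operatorname{logit}f_j|=|D_j|/b\le c/2$.

**Step 1: integrating out the latent vector.** Realize the mixture by drawing $H$ first. Given $H$, the $U_j$ are independent, and $f$ satisfies the hypothesis of Lemma 1. Let $V=\sum_j\operatorname{Var}_jf$, computed given $H$, and let $m(h)=\mathbb E[f\mid H=h]$.

Let $S_j$ be the score of $P_{j,h}$. Since $f$ is bounded, differentiability in quadratic mean gives $\nabla m(h)=\mathbb E[f\sum_jS_j\mid H=h]$. This gradient has norm at most $\sqrt\kappa$, so $m$ is Lipschitz. Each $S_j$ is centered and depends only on $U_j$. Therefore, for any unit vector $v$,
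$$v^\top\nabla m(h)\le\mathbb E\Big[\sum_j\sqrt{\operatorname{Var}_jf}\sqrt{v^\top\mathcal J_j(h)v}\ \Big|\ H=h\Big]\le\sqrt\kappa\,\mathbb E[\sqrt V\mid H=h].$$
Apply Bobkov's inequality to $m$, bound $I(m(H))$ by Lemma 1, and use convexity of the norm again. This gives
$$I(F_b(t))\le\mathbb E\sqrt{I(f)^2+(\exp(2c)+\kappa)V}\le\mathbb EI(f)+\exp(c)\sqrt{1+\kappa}\;\mathbb E\sqrt V.\tag{6}$$

**Step 2: passing to realized increments.** Since $\log\sigma'$ is 1-Lipschitz,
$$|\log(w/w_j)|\le c/2,\qquad|f-f_j|\le\exp(c/2)\,w|D_j|/b.$$
Neither $f_j$ nor $w_j$ depends on $U_j$, so $\operatorname{Var}_jf\le\mathbb E_j(f-f_j)^2$ and
$$\mathbb E\Big[\frac{\operatorname{Var}_jf}w\Big]\le\exp(c/2)\,\mathbb E\Big[\frac{(f-f_j)^2}{w_j}\Big]\le\frac{\exp(2c)}{b^2}\mathbb E[wD_j^2].$$
Summing over $j$ and applying Cauchy–Schwarz,
$$\mathbb E\sqrt V\le\sqrt{\mathbb E[w]\,\mathbb E[V/w]}\le\exp(c)MF_b'(t).\tag{7}$$

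**Step 3: a differential inequality.** Let $z=\Phi^{-1}(F_b(t))$, so that $I(F_b(t))=\phi(z)$. Apply (5) to $f$ with $\theta=b\phi(z)$, for which $2\log(1/\theta)=\log(2\pi/\varepsilon)+z^2$. With (6) and (7), this yields
$$(1-b)\phi(z)\le\Big\{\exp(4b)s+3b\big(\sqrt{\log(2\pi/\varepsilon)}+|z|\big)\Big\}F_b'(t).$$
The function $q=F_b^{-1}\circ\Phi$ has derivative $\phi(z)/F_b'(q(z))$. Since $b\le1/2$,
$$0<q'(z)\le s+\delta_1(1+|z|)\quad\text{for all }z,$$
where $\delta_1$ is an absolute constant times $(1+s)\sqrt{\varepsilon\log(1/\varepsilon)}$.

**Step 4: the coupling.** The variable $G=q^{-1}(L+b\xi)$ is standard normal. Let $g(z)=q(0)+\int_0^z\min(q',s)$. This function is nondecreasing and $s$-Lipschitz, and
$$|L-g(G)|\le b|\xi|+\delta_1(1+G^2).$$
Both $|\xi|$ and $G^2$ have finite exponential moments near zero. The conclusion follows for a large enough absolute constant $C_0$. ∎

### A.2 Proof of Proposition 1

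We use a single-crossing argument (Karlin and Novikoff, 1963). Suppose that $g_1$ and $g_2-g_1$ are nondecreasing and that $\mathbb E\sigma(g_1(G))=\mathbb E\sigma(g_2(G))$. Then $\sigma\circ g_2-\sigma\circ g_1$ has mean zero and changes sign at most once, from negative to positive. Its Gaussian integral over any left half-line is therefore nonpositive. Taking the half-line $A=\{\sigma\circ g_1<t\}$ gives
$$\mathbb E(t-\sigma(g_1(G)))_+\le\mathbb E[(t-\sigma(g_2(G)))1_A(G)]\le\mathbb E(t-\sigma(g_2(G)))_+.\tag{8}$$

For (i), take $g_1=g$ and $g_2(z)=a(p)+sz$.

For (ii), we use that adding an independent variable to a Gaussian spreads its quantiles apart (Lewis and Thompson, 1981). Let $W\in(0,1)$ be two-valued with mean $p$ and independent of $G$. Let $\tilde F$ be the distribution function of $a(W)+sG$. By concavity of $I$,
$$s\tilde F'(l)=\mathbb E\,I\Big(\Phi\Big(\frac{l-a(W)}s\Big)\Big)\le I(\tilde F(l)).$$
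Thus $g_2=\tilde F^{-1}\circ\Phi$ has derivative at least $s$. Applying (8) with $g_1(z)=a(p)+sz$ gives $\Gamma_t(p)\le\mathbb E\Gamma_t(W)$. ∎

### A.3 Proof of Proposition 2

**Confounders and treatment.** Let $k$ be large and take $U_0=B$. Independently of $(X,B)$, draw a scalar $H\sim N(0,1)$. Given $H$, draw independent signs $U_1,\dots,U_k$ with mean $\sin\alpha_k(H)$, where
$$\alpha_k(h)=\sqrt\kappa\,k^{-1/4}\tanh(k^{-1/4}h).$$
Each sign has Fisher information $\alpha_k'(h)^2\le\kappa/k$, so D(c) holds.

Let $T_k=\sum_{j\ge1}U_j$ and $0<\gamma\le M/\sqrt k$. Let $a_k(p)$ solve $\mathbb E\sigma(a_k(p)+\gamma T_k)=p$. Assign treatment with log odds $L=a_k(B)+\gamma T_k$. Then $\tilde e=B$, so D(a) holds and the nominal propensity score is $e(X)$.

To check D(b), note that $P(U_j=1\mid X,U_{-j})=1/2+O(k^{-1/4})$ uniformly. Conditioning further on $Z=0$ changes its logit by at most $2\gamma$. Call the resulting probability $\pi_j$. Bayes' rule gives $\exp(L_{-j})=\mathbb E[\exp(L)\mid X,U_{-j},Z=0]$, so
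$$D_j=\gamma U_j-\log\{\cosh\gamma+(2\pi_j-1)\sinh\gamma\}.$$
Hence $|D_j|\le\gamma(1+C'k^{-1/4})$, with $C'$ depending only on $(M,\kappa)$. Choose $\gamma=M/\{\sqrt k(1+C'k^{-1/4})\}$. Then $|D_j|\le M/\sqrt k$, and D(b) holds once $k\ge M^2/\varepsilon^2$.

**Outcomes.** Break ties by setting $L'=L+\zeta/k$, with $\zeta$ an independent standard normal variable. Let $R_z^k$ be the distribution function of $L'$ given $(X,Z=z)$, evaluated at $L'$. For each $z$, use an independent coin of any fixed bias to set
$$Y(z)=Q_{R^k_z}(X,z)\quad\text{or}\quad Y(z)=Q_{1-R^k_z}(X,z).$$
The potential outcomes depend only on $(X,U)$ and independent noise, so treatment is unconfounded given $(X,U)$. The rank $R_z^k$ is uniform given $(X,Z=z)$, so the observed law is $P$. Varying the two biases fills a rectangle of pairs $(\psi_T,\psi_C)$. It remains to show that its corners converge to those in (3).

**Convergence.** The central limit theorem, applied given $H$, shows that $\gamma T_k$ converges in law to $N(0,s^2)$. Hence $a_k(p)\to a(p)$. Given $X$, the pair $(L',Z)$ therefore converges in law to the pair $(L^*,Z)$ in (2). The limiting distribution functions are continuous, so their convergence is uniform and $R_z^k$ converges in law to $R_z$. Since $R_z$ has a density and quantile functions are continuous almost everywhere, each version of $Y(z)$ converges in law to its counterpart in (3).

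Hoeffding's lemma gives
$$\mathbb E\exp(\lambda T_k/\sqrt k)\le\exp(\lambda^2/2)\,\mathbb E\exp(|\lambda|\sqrt\kappa|H|).$$
Also, $B\in[\eta/\Lambda,1-\eta/\Lambda]$, and the monotone functions $a_k$ are uniformly bounded on this interval. So every exponential moment of $L$ is bounded in $k$. By Hölder's inequality,
$$\mathbb E|Y(1)|^{3/2}=\mathbb E[Z|Y|^{3/2}/\sigma(L)]\le(\mathbb EY^2)^{3/4}(\mathbb E\sigma(L)^{-4})^{1/4}$$
is bounded in $k$, and likewise for $Y(0)$. Uniform integrability gives convergence of the means. ∎

### A.4 Proof of Theorem 1

Part (i) follows from Proposition 2. For (ii), take any full-data law that reproduces $P$ and satisfies Assumption D. We condition on $X=x$ and write $e=e(x)$. Constants $C$ depend only on $(\eta,\Lambda,s)$. Put $\eta'=\eta/\Lambda$, so that $\tilde e\in[\eta',1-\eta']$. Choose $\varepsilon_0\le1/4$ so that $\delta\le\min(\eta'/2,1/16)$ in Theorem 2.

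**Step 1: a nearby score dominated by the reference score.** Apply Theorem 2 given $U_0$. Its construction is explicit, so $g$ and $G$ depend measurably on $(x,U_0)$. Let $A(r)=\mathbb E[\sigma(g(G)+r)\mid U_0]$, and let $r_0$ solve $A(r_0)=\tilde e$.

We have $|A(0)-\tilde e|\le\delta$, so $A(r)\in[\eta'/2,1-\eta'/2]$ for all $r$ between $0$ and $r_0$. Since $|g(G)-g(0)|\le s|G|$, this forces $|g(0)+r|\le C$ for those $r$. Consequently $A'(r)\ge\mathbb E\sigma'(C+s|G|)>0$ there, and $|r_0|\le C\delta$.

Set $L^\circ=g(G)+r_0$. Then $\mathbb E\sigma(L^\circ)=e$. Theorem 2 and the inequality $\exp(y)-1\le y\exp(y)$ give
$$\big\{\mathbb E(\exp|L-L^\circ|-1)^8\big\}^{1/8}\le C\delta.\tag{9}$$
The variable $\tilde e$ has the same mean as $B$ and lies between its two values. The two parts of Proposition 1 therefore give, for all $t\in[0,1]$,
$$\mathbb E(t-\sigma(L^\circ))_+\le\mathbb E\Gamma_t(\tilde e)\le\mathbb E\Gamma_t(B)=\mathbb E(t-\sigma(L^*))_+.\tag{10}$$

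**Step 2: properties of $K=K_e$.** Let $l_u$ be the $u$-quantile of $L^*$ given $Z=1$. Then
$$K(u)=P(L^*\le l_u),\qquad eu=\mathbb E[\sigma(L^*)1\{L^*\le l_u\}].$$
Hence $K'(u)=e/\sigma(l_u)$, so $K$ is increasing and concave. Hölder's inequality and concavity give
$$K(u)\le(eu)^{7/8}(\mathbb E\sigma(L^*)^{-7})^{1/8}\le Cu^{7/8},\qquad K'(u)\le K(u)/u\le Cu^{-1/8}.\tag{11}$$

**Step 3: bounding the counterfactual distribution.** Fix $y$. Let $\chi=P(Y(1)>y\mid U)$, $u=1-F(y|x,1)$ and $\bar u=\min(u,1-u)$. Unconfoundedness gives $\mathbb E[\sigma(L)\chi]=eu$. We claim that
$$P(Y(1)>y)=\mathbb E\chi\le K(u)+C\delta\,\bar u^{3/4}.\tag{12}$$
If $u\in\{0,1\}$, then $\chi=u$ almost surely and the claim holds. Otherwise, define $u^\circ\in(0,1)$ by $\mathbb E[\sigma(L^\circ)\chi]=eu^\circ$. Taking $t=\sigma(l_{u^\circ})$ in (10),
$$t\,\mathbb E\chi-eu^\circ\le\mathbb E(t-\sigma(L^\circ))_+\le tK(u^\circ)-eu^\circ.$$
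Thus $\mathbb E\chi\le K(u^\circ)\le K(u)+K'(u)|u^\circ-u|$.

Next, $|\sigma(L^\circ)-\sigma(L)|\le\sigma(L)(\exp|L-L^\circ|-1)$. Hölder's inequality and (9) give $|u^\circ-u|\le C\delta u^{7/8}$. Both scores have mean $e$, so the same argument with $1-\chi$ gives $|u^\circ-u|\le C\delta(1-u)^{7/8}$. Together with (11), these bounds prove (12).

**Step 4: integration.** We have $K(u)=P(Q_{1-R_1}(x,1)>y)$. Chebyshev's inequality gives
$$\int\bar u^{3/4}\,dy\le6\operatorname{sd}(Y\mid X=x,Z=1).\tag{13}$$
Integrating (12) over $y$ therefore yields
$$\mathbb E[Y(1)\mid X=x]\le\mathbb E[Q_{1-R_1}(x,1)\mid X=x]+C\delta\operatorname{sd}(Y\mid X=x,Z=1).$$
By overlap, the conditional standard deviation has mean at most $\operatorname{sd}(Y)/\sqrt\eta$. Hence $\psi_T\le\psi_T^++C\delta\operatorname{sd}(Y)$.

Replacing $Y$ by $-Y$ gives the lower bound. Exchanging the arms preserves Assumption D and replaces $R_1$ by $1-R_0$, which gives the bounds for $\psi_C$. The bounds for the ATE and ATT follow from their definitions. ∎

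### A.5 Proof of Corollary 1

Fix $e(X)=p$ and write $a=a(p)$. For $\theta\in[0,1]$, let $F_\theta$ be the distribution function with density proportional to
$$\phi(z)\exp(\theta sz)/(1+\exp(a+sz)).$$
Then $F_0$ and $F_1$ are the laws of $G$ in the two arms, so $R_0=F_0(G)$ and $R_1=F_1(G)$. Put $d(z)=\Phi^{-1}(F_0(z))-\Phi^{-1}(F_1(z))$.

By Caffarelli's theorem, $F_\theta$ is the law of $T(G)$ for an increasing 1-Lipschitz $T$. With $z'=\Phi^{-1}(F_\theta(z))$, differentiation gives
$$-\partial_\theta\Phi^{-1}(F_\theta(z))=s\,\frac{\operatorname{Cov}(T(G),1\{G>z'\})}{\operatorname{Cov}(G,1\{G>z'\})}.$$
The ratio lies in $[0,1]$, because $T(v)$ and $v-T(v)$ are both nondecreasing. As $s\to0$, the densities converge to $\phi$ uniformly in $\theta$ and are dominated by a multiple of $\phi(z)\exp|z|$. So the ratio tends to one. Thus $0\le d\le s$, and $d/s\to1$ uniformly on compact sets.

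**(i)** The formula follows by inserting normal quantiles in (3). Since $\beta_s(p)=\mathbb Ed(G)$, we obtain $0\le\beta_s\le s$, and $\beta_s\sim s$ as $s\to0$.

As $s\to\infty$, we have $a/s\to z_p:=\Phi^{-1}(p)$. For $z<-z_p$,
$$F_0(z)\to\Phi(z)/(1-p)\in(0,1),\qquad\log F_1(z)\sim s(z+z_p).$$
Hence $d(z)\sim\sqrt{2s|z+z_p|}$. The case $z>-z_p$ is symmetric.

For domination, use $F_1(z)\ge\sigma(a+s(z-1))\{\Phi(z)-\Phi(z-1)\}$ and the analogous bound for $1-F_0(z)$. Since $\Phi^{-1}(1-u)\le\sqrt{2\log(1/u)}$, they give $d(z)\le C_p\sqrt s(1+|z|)$ for $s\ge1$. Dominated convergence completes the proof.

**(ii)** Here $Q_{1-R}=1\{R<\pi\}$. Let $z_0,z_1$ solve $F_0(z_0)=F_1(z_1)=\pi$, and put $z_\pi=\Phi^{-1}(\pi)$. Given $e(X)=p$, the upper ATE bound is
$$(1-p)\{\Phi(z_\pi+d(z_1))-\pi\}+p\{\pi-\Phi(z_\pi-d(z_0))\}.$$
This lies in $[0,s]$. As $s\to0$, both $z_0$ and $z_1$ tend to $z_\pi$, so it is asymptotic to $sI(\pi)$. Averaging over $X$ gives the upper endpoint, and replacing $Y$ by $1-Y$ gives the lower one. ∎

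### A.6 Proof of Theorem 3

Fix $x$. Let $K^N$ interpolate $K=K_{e(x)}$ linearly at the points $u_i=i/N$. Its slope falls by $\omega_i$ at $u_i$, so
$$K^N(u)=u+\sum_i\omega_i\{\min(u,u_i)-uu_i\}.$$
Given $X=x$ and $Z=1$, the standard check loss identity is
$$\int_0^{u_i}Q_{1-u}\,du-u_i\mathbb EY=\mathbb E\rho_{\tau_i}(Y-Q_{\tau_i})=\min_q\mathbb E\rho_{\tau_i}(Y-q).\tag{14}$$
So $\psi^+_{T,N}$ is the average over $X$ of $\int Q_{1-u}\,dK^N(u)$, while $\psi_T^+$ is the average of $\int Q_{1-u}\,dK(u)$. The second integral minus the first equals $\int(K-K^N)(1-F(y|x,1))\,dy$.

The integrand tends to zero as $N\to\infty$. By (11), it satisfies $0\le K(u)-K^N(u)\le K(u)-u\le C\bar u^{3/4}$. Dominated convergence and (13) give $\psi^+_{T,N}\to\psi_T^+$.

Now fix $N$. The functions $1/p$ and $\omega_i(p)/p$ are continuous on $(0,1)$. By overlap, the estimated weights in (4) therefore converge uniformly in probability to bounded limits.

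**(i)** The check loss is 1-Lipschitz. Markov's inequality, applied within each fold given its training data, shows that $\mathbb E_n|\hat Q_{\tau_i}-Q_{\tau_i}|=o_P(1)$. The law of large numbers finishes the proof.

**(ii)** Let $[y]_A$ denote $y$ clipped to $[-A,A]$. Clipping is monotone and 1-Lipschitz, so
$$\rho_\tau(Y-\hat Q_\tau)\ge\rho_\tau([Y]_A-[\hat Q_\tau]_A).$$
The weights are nonnegative, so making this replacement in (4) gives a lower bound. The new losses are bounded. We may therefore replace $\hat e$ by $e$, and each fold average by its mean given the training data, at a cost of $o_P(1)$.

By (14) and the Lipschitz property, the resulting quantity is at least $\psi^+_{T,N}-C_N\mathbb E|Y-[Y]_A|$. The constant $C_N$ does not depend on $A$ or on the quantile estimates. Letting $A\to\infty$ proves the claim. ∎
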